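# Test-Time Denoising Versus Composed Fine-Tuning: A Near-Maximal Sample Gap for Two-Layer ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A denoiser that projects onto valid outputs can be included in training (composed fine-tuning) or applied only to the trained model (test-time denoising). We determine the worst-case sample exponent of the second option for norm-minimizing two-layer ReLU networks of unbounded width. Inputs are uniform on a grid of $N=p^d$ points. For every $\eta>0$ and every sufficiently large fixed prime $p$, we construct a noiseless task with $\mathrm{poly}(d)$ valid outputs that composed training with a margin learns from $\mathrm{poly}(d)$ examples. On the same task, minimum-norm interpolation or squared-loss training with any weight decay, followed by the same Euclidean denoiser, has accuracy at most $1/d$ with up to $N^{1-\eta}$ examples. The exponent cannot reach 1, since a lookup table attains constant accuracy with $N$ examples. The proof rests on an uncertainty principle for level sets of functions with small Fourier $\ell_1$ norm, which we derive from the polynomial Freiman–Ruzsa theorem.

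## 1 Introduction

We study prediction problems in which only some outputs are valid and a frozen denoiser maps any output to a valid one. Xie et al. (2020) proposed *composed fine-tuning*, which trains a base predictor through such a denoiser. For two-layer ReLU networks with one-dimensional inputs, they proved that composition can greatly reduce the norm needed to represent a target. They left discrete, high-dimensional inputs for future work.

Their experiments include a cheaper alternative, the *test-time denoiser*: train as usual and denoise afterwards. On their SansType benchmark, this raises accuracy from 79.8% to 80.4%, while composed fine-tuning reaches 84.4%. A representation theorem cannot explain the difference. Both methods return a network followed by the same denoiser, so at every norm budget they can represent the same predictors.

In this paper, we show that the difference in sample complexity can be nearly as large as the input space allows. On a grid of $N$ inputs over a large constant alphabet, we give a task that composed training learns from $\mathrm{polylog}(N)$ examples. Interpolation or squared-loss training with a test-time denoiser is still wrong on almost every input after $N^{1-\eta}$ examples (Theorem 1). With a single output bit, the standard predictor is close to the *wrong valid output* on almost all of a class of inverse-polynomial mass (Theorem 2).

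The proof compares two facts. First, the standard predictor has only polynomial mean square on fresh inputs. Second, with the norm it can afford, it cannot concentrate an output coordinate on the inputs where that coordinate should be 1. The coordinate is therefore close to 0 there. A base predictor has no need to concentrate, because it can be very negative elsewhere and let the denoiser return 0.

The second fact is the main technical step. The classes must be simple enough for a network of polynomial norm to separate them, yet look random to functions with $N^{1-\beta}$ Fourier coefficients, for an arbitrarily small fixed $\beta$. A single quadratic form fails at $\sqrt N$ coefficients. We pass this barrier by combining constantly many quadratic forms (Theorem 3).

## 2 Setup

Let $p$ be prime, $\mathcal X=\{0,\dots,p-1\}^d\subset\mathbb R^d$ and $N=p^d$. The valid set is $\mathcal V=\{0,e_1,\dots,e_k\}\subset\mathbb R^k$. The denoiser $\Pi$ is Euclidean projection onto $\mathcal V$, with arbitrary tie-breaking. We observe a target $f^\star:\mathcal X\to\mathcal V$ at $n$ independent uniform inputs $x_1,\dots,x_n$.

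We write $\mathbb E,\mathbb P$ for the uniform distribution, $\mathbb E_n,\mathbb P_n$ for the sample, and $|\cdot|$ for the Euclidean norm. Asymptotics are in $d$, with $p$ and all exponents fixed.

**Measure of complexity.** We use the norm of Savarese et al. (2019), as Xie et al. do. A network
$$x\mapsto b_0+\sum_l u_l[\langle w_l,x\rangle+b_l]_+$$
of any finite width costs $\frac12\sum_l(|u_l|^2+|w_l|^2)$. For $f:\mathcal X\to\mathbb R^k$, let $\|f\|$ be the infimum cost of a network that equals $f$ on $\mathcal X$. By rescaling neurons, this is the infimum of $\sum_l|u_l|$ when all $|w_l|=1$. It is a seminorm that vanishes exactly on constants. As in their theory, we study minimizers and do not model initialization or optimization.

**Standard predictors.** A standard predictor $f_{\rm std}$ is any minimum-norm interpolant of the sample, or any minimizer of
$$\mathbb E_n|f-f^\star|^2+\lambda\|f\|$$
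for some $\lambda>0$. With a test-time denoiser, the prediction is $\Pi\circ f_{\rm std}$. Our lower bounds hold for all $\lambda$ at once, so $\lambda$ may even be tuned on the test distribution.

**Base and composed predictors.** The margin of $y\in\mathbb R^k$ at $v\in\mathcal V$ is
$$\mathrm{mar}(y,v)=\min_{v'\in\mathcal V\setminus\{v\}}\frac{|y-v'|^2-|y-v|^2}{2|v-v'|}.$$
It is 1-Lipschitz in $y$, and a positive margin implies $\Pi(y)=v$. A base predictor is any
$$f_{\rm base}\in\arg\min\{\|f\|:\ \mathrm{mar}(f(x_i),f^\star(x_i))\ge\tfrac12\text{ for all }i\},$$
and the composed predictor is $\Pi\circ f_{\rm base}$. Every interpolant is feasible.

The margin only fixes a scale. Shrinking $f$ towards $(\frac12,\dots,\frac12)$ multiplies its norm and its margins by the same factor, so without a margin the infimum norm would be zero.

## 3 A test-time denoiser cannot replace composed training

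**Theorem 1.** *Let $0<\eta<1$, and let $p$ be a prime with $(3+\ln p)^6\le p^\eta$. There is a constant $C$ such that, for all large $d$, there are $k\le d^C$ and a target $f^\star$ from $\mathcal X$ onto $\{0,e_1,\dots,e_k\}$ with the following properties.*

*(a) For each $n\le N^{1-\eta}$, with probability at least $1-e^{-d}$, every standard predictor satisfies*
$$\mathbb P[\Pi\circ f_{\rm std}=f^\star]\le 1/d.$$

*(b) For each $n$, with probability at least $1-e^{-d}$, every base predictor satisfies*
$$\mathbb P[\Pi\circ f_{\rm base}\ne f^\star]\le d^C/n.$$

**The exponent is optimal.** An interpolant is correct on the sample. Its expected error after denoising is therefore at most $(1-1/N)^n\le e^{-n/N}$, for every target. So (a) fails at $n=N$, and $O(N)$ examples always suffice for any fixed expected error.

A similar failure occurs with one output bit.

**Theorem 2.** *For $\eta,p$ as in Theorem 1, there is a constant $C$ such that, for all large $d$, there is a set $S\subset\mathcal X$ with $\mathbb P[S]\ge d^{-C}$ and the following properties. For $\mathcal V=\{0,1\}$ and $f^\star=1_S$, conclusion (b) above holds. For each $n\le N^{1-\eta}$, with probability at least $1-2/d$, every standard predictor satisfies*
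$$\mathbb E[f_{\rm std}^2\mid S]\le d^{-3}.$$

Both theorems are proved in Appendix A.

**Valid but wrong outputs.** In Theorem 2, Markov's inequality gives $|f_{\rm std}|\le1/d$ on a $1-1/d$ fraction of $S$, where the correct output is 1. Every denoiser that maps $[-1/d,1/d]$ to the valid output 0 is wrong on these inputs, whether or not it is a projection.

**Distribution shift.** Suppose the test inputs are uniform on $S$, which raises the density by a factor of at most $d^C$. Then test-time denoising has error at least $1-1/d$, while the composed predictor has error at most $d^{2C}/n$.

## 4 Simple level sets can resist concentration

Identify $\mathcal X$ with $\mathbb F_p^d$ and write
$$\hat f(\xi)=\mathbb E\,f(x)e^{-2\pi i\langle\xi,x\rangle/p},\qquad \|f\|_A=\sum_\xi|\hat f(\xi)|,\qquad\|f\|_2^2=\mathbb E|f|^2.$$
The *spectrum* of $f$ is the support of $\hat f$. On scalar functions, $\|\cdot\|_A$ is submultiplicative.

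**Target function family.** Take an integer-valued function $\tau$ whose values and norm $\|\tau\|_A$ are polynomially bounded. For distinct values $j_1,\dots,j_k$ of $\tau$, define the coordinates of the target and of a candidate base predictor by
$$f^\star_i=1[\tau=j_i],\qquad g_i=1-(\tau-j_i)^2.\tag{1}$$
Then $\Pi\circ g=f^\star$, and $g$ has polynomial norm (Lemma 5). It remains to choose $\tau$ so that standard predictors cannot concentrate on its level sets.

### 4.1 Motivating example

Fix a block length $s$. Given $z\in\{0,\dots,p-1\}^m$, put $r=\lfloor m/(2s)\rfloor$. Read the first $2r$ blocks of $s$ digits as base-$p$ integers $U_1,U_1',\dots,U_r,U_r'$, and set
$$\mathrm{IP}(z)=\sum_{i=1}^rU_iU_i'.$$
This already gives an explicit exponential separation, even for binary inputs.

**Proposition 1.** *Let $p$ be any prime, and let $s$ be least with $p^s\ge d^{14}$. The conclusions of Theorems 1 and 2 hold, with $N^{1/5}$ in place of $N^{1-\eta}$, for targets of the form (1) with $\tau(x)=\mathrm{IP}(x)$.*

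The proof is in Appendix C. This example has a weakness: the indicator of $U_1=\dots=U_r=0$ has at most $\sqrt N$ Fourier coefficients and is supported on one level set.

### 4.2 An uncertainty principle beyond the square root

**Theorem 3.** *Fix a prime $p$, $0<\beta<1$ and $a\ge1$. There is an integer $C$ such that, for all large $d$, some $\tau:\mathcal X\to\{0,\dots,d^C\}$ with $\|\tau\|_A\le d^C$ has the following property. For every $h:\mathcal X\to\mathbb C$ whose spectrum has at most $N^{1-\beta}$ elements, and every $j$,*
$$\mathbb E\big[|h|^2\,1[\tau=j]\big]\le d^{-a}\|h\|_2^2.$$

Appendix B gives the proof. We find constantly many subspaces $W_1,\dots,W_L$ such that any spectrum of this size splits into $L$ parts, where part $\ell$ is very sparse in every coset of $W_\ell$. An inner product in the linear forms of $W_\ell$ controls that part. The function $\tau$ records all $L$ inner products, so it controls every part at once.

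## 5 Related work and discussion

**Constraints during training and inference.** Punyakanok et al. (2005) compare these two uses of output constraints for linear models. Wang et al. (2023) compare their risks over a fixed scoring class, and Grontas et al. (2025) give examples where projecting afterwards is suboptimal. Surrogate losses are also known to fail over restricted classes (Long and Servedio, 2013). Our networks represent every function on $\mathcal X$, and both learners are consistent. We know of no earlier superpolynomial separation between the two for norm-minimizing ReLU networks.

**Lower bounds for minimum-norm networks.** Ardeshir et al. (2023) prove a nearly quadratic sample lower bound for parity. The closest result is by Parkinson et al. (2024), who prove an exponential lower bound for depth two on targets that depth three learns. We borrow their strategy of bounding the learner's norm by that of a memorizing network. Both bounds concern squared error, which can be large even when every projected prediction is correct. Inner products are a standard source of depth-two lower bounds (Martens et al., 2013; Daniely, 2017).

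**Regression versus classification.** Muthukumar et al. (2021) show that interpolation and margin maximization coincide in sufficiently overparameterized linear models, and that thresholding can rescue a failed regressor. Theorem 2 exhibits the opposite behavior for two-layer networks.

**Uncertainty principles and condensers.** Random sets obey strong uncertainty principles (Rudelson and Vershynin, 2008), but we need level sets of a low-norm function. Indyk (2007) and Guruswami et al. (2010) combine local square-root uncertainty principles with extractors or expanders to construct Euclidean sections of $\ell_1$. Theorem 3 adapts that idea to multiplication operators on $\mathbb F_p^d$. Our recursion follows the somewhere condensers of Barak et al. (2010). Li and Zhong (2024) build linear condensers from dimension expanders and additive combinatorics. Lemma 7 is a version of that idea for fibers, which we prove in full.

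**Limitations.** The targets are worst-case constructions, and $C$ is large. The near-optimal exponent needs a large constant alphabet. Theorem 1 uses the validity of 0, and Theorem 2 gives only inverse-polynomial error on the training distribution. We do not analyze softmax training, or decoders whose thresholds are refitted on labeled data.

## 6 Conclusion

For norm-minimizing two-layer ReLU networks, moving a projection from test time into training can reduce the number of labeled examples from $N^{1-\eta}$ to $\mathrm{polylog}(N)$, and the exponent cannot exceed 1. The gain occurs with no change in what the final model can represent. Whether the same exponent is attainable on the Boolean cube remains open.

## A Proof of Theorems 1 and 2

Put $\rho=p\sqrt d$, so that $|x|\le\rho$ on $\mathcal X$. For $|w|\le1$, let
$$\sigma_{w,b}(x)=[\langle w,x\rangle+b]_+-[b]_+.$$
Then $|\sigma_{w,b}|\le\rho$, and clipping $b$ to $[-\rho,\rho]$ does not change $\sigma_{w,b}$ on $\mathcal X$. Whenever $R>\|f\|$, we can write
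$$f=f(0)+\sum_lu_l\sigma_{w_l,b_l},\qquad\sum_l|u_l|<R.\tag{2}$$

### A.1 Norm and covering estimates

**Lemma 1.** *Every $f:\mathcal X\to\mathbb R^k$ satisfies*
$$\|f\|\le8p^3d^{3/2}\|f\|_A,\qquad\|f-f(0)\|_A\le3\rho(3+\ln p)^d\|f\|.$$

*Proof.* For $\xi\in\mathcal X$, the inner product $t=\langle\xi,x\rangle$ is an integer in $[0,p^2d]$. Any real function of $t$ bounded by 1 is a constant plus $\sum_{0\le j<p^2d}c_j[t-j]_+$ with $|c_j|\le4$. Its network norm is thus at most $4p^2d|\xi|\le4p^3d^{3/2}$. Applying this to the sine and cosine of each Fourier term gives the first bound.

For the second, extend $t\mapsto[t+b]_+-[b]_+$ from $[-\rho,\rho]$ by reflection to a $4\rho$-periodic, 1-Lipschitz function. Its Fourier coefficients satisfy $|c_0|\le\rho$. Parseval's identity for the derivative gives $\sum j^2|c_j|^2\le(2\rho/\pi)^2$, so $\sum|c_j|\le3\rho$ by Cauchy–Schwarz. Hence $\sigma_{w,b}$ is a combination of exponentials $e^{i\langle\theta,x\rangle}$, $\theta\in\mathbb R^d$, with total coefficient mass at most $3\rho$.

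Each exponential is a product of $d$ univariate ones. The coefficient of $x\mapsto e^{2\pi i\alpha x}$ at $\xi\in\mathbb F_p$ has modulus at most
$$\min\Big\{1,\frac1{2p\,\mathrm{dist}(\alpha-\xi/p,\mathbb Z)}\Big\}.$$
These bounds sum to at most $2+\sum_{j=1}^p1/j\le3+\ln p$. Now use (2). ∎

The next lemma is Maurey's sampling argument (see Barron, 1993). Let
$$\mathcal F=\{f:\mathcal X\to\mathbb R:\ \|f\|<1,\ |f(0)|\le3\rho\}.$$

**Lemma 2.** *For $N^{-1/2}\le t\le4\rho$, there is a set of functions $\mathcal F_t$ with $\ln|\mathcal F_t|=O(d^4/t^2)$ such that every $f\in\mathcal F$ is uniformly within $2t$ of a member of $\mathcal F_t$.*

*Proof.* By (2), $f$ is a convex combination of atoms $c\pm\sigma_{w,b}$ with $|c|\le3\rho$, $|w|\le1$ and $|b|\le\rho$. The atoms are bounded by $4\rho$. Sample $\lceil32\rho^2t^{-2}\ln(4N)\rceil=O(d^2/t^2)$ of them independently. By Hoeffding's inequality and a union bound over $\mathcal X$, their average is uniformly within $t$ of $f$ with positive probability.

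The atoms are $O(\rho)$-Lipschitz in $d+2$ parameters, so they have a uniform $N^{-1/2}$-net of size $e^{O(d^2)}$. Replace each sampled atom by a net point, and let $\mathcal F_t$ consist of all averages of that many net points. ∎

We also need an optimistic-rate bound in the style of Srebro et al. (2010). It is essential that the bound does not depend on $k$.

**Lemma 3.** *Let $n\le N$. With probability at least $1-e^{-d}$, for all $k$ and all $f:\mathcal X\to\mathbb R^k$,*
$$\mathbb E|f|^2\le300\,\mathbb E_n|f|^2+O(d^5)\|f\|^2/n.$$

*Proof.* For a fixed set $A$ and $u>0$, the multiplicative Chernoff bound gives $\mathbb P[A]\le2\mathbb P_n[A]+8u/n$ except with probability $e^{-u}$. Consider the $O(d)$ scales $t=2^iN^{-1/2}\le4\rho$, $i\ge0$. Apply the bound to each set $\{|h|>3t\}$ with $h\in\mathcal F_t$, taking $u=\ln|\mathcal F_t|+2d$. The total failure probability is at most $e^{-d}$ for large $d$.

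If $h$ is uniformly within $2t$ of $f$, then $\{|f|>5t\}\subseteq\{|h|>3t\}\subseteq\{|f|>t\}$. So every $f\in\mathcal F$ satisfies, at every scale,
$$\mathbb P[|f|>5t]\le2\mathbb P_n[|f|>t]+O\big(d^4/(t^2n)\big).$$
Pointwise,
$$f^2\le\frac{25}N+100\sum_tt^2\,1[|f|>5t],\qquad\sum_tt^2\,1[|f|>t]\le\frac43f^2.$$
Thus $\mathbb Ef^2\le300\,\mathbb E_nf^2+O(d^5/n)$ on $\mathcal F$.

For any other scalar $f$ with $\|f\|<1$, we have $|f(0)|>3\rho$ and $|f-f(0)|\le\rho$. Then $|f|$ varies by a factor of at most 2, so $\mathbb Ef^2\le4\mathbb E_nf^2$. Scaling proves the lemma for all scalar $f$.

For vector-valued $f$, apply the scalar bound to $\langle f,G\rangle$ and average over a standard Gaussian $G\in\mathbb R^k$. In the notation of (2), Minkowski's inequality gives
$$\mathbb E_G\|\langle f,G\rangle\|^2\le\mathbb E_G\Big(\sum_l|\langle u_l,G\rangle|\Big)^2\le R^2.$$
Let $R$ decrease to $\|f\|$. ∎

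### A.2 Lower bound for standard predictors

Put $\beta=\eta/3$. The assumption on $p$ gives $(3+\ln p)^{2d}\le N^\beta$. Take $\tau$ from Theorem 3 with this $\beta$ and $a=13$, and let $f^\star$ have the form (1).

**Lemma 4.** *For $n\le N^{1-\eta}$, with probability at least $1-e^{-d}$, every standard predictor $f$ satisfies*
$$\mathbb E\langle f,f^\star\rangle^2\le O(d^{-5})\,\mathbb E_n|f^\star|^2+N^{-\Omega(1)}.\tag{3}$$

*Proof.* Let $h$ equal $f^\star$ on the sample and 0 elsewhere. By Cauchy–Schwarz and Parseval,
$$\|h\|_A^2\le N\|h\|_2^2\le n\,\mathbb E_n|f^\star|^2.$$
Since $h$ interpolates, $\|f\|\le\|h\|$. Also $\mathbb E_n|f-f^\star|^2\le\mathbb E_n|f^\star|^2$. This is trivial for an interpolant, and for $\lambda>0$ it follows by comparison with the zero function. Lemma 1 now gives
$$\|f\|^2\le O(d^3n)\,\mathbb E_n|f^\star|^2,\qquad\mathbb E_n|f|^2\le4\,\mathbb E_n|f^\star|^2.\tag{4}$$
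On the event of Lemma 3, therefore,
$$\|f\|_2^2\le O(d^8)\,\mathbb E_n|f^\star|^2.\tag{5}$$

Let $M=\lfloor N^{1-\beta}\rfloor$. Form $f'$ by keeping the Fourier coefficient of $f$ at zero and the $M-1$ other coefficients of largest Euclidean norm. Each discarded coefficient has norm at most $\|f-f(0)\|_A/M$. By Lemma 1, (4) and $|f^\star|\le1$,
$$\|f-f'\|_2^2\le\frac{\|f-f(0)\|_A^2}M\le\frac{O(d^4)N^\beta n}{N^{1-\beta}}=O(d^4N^{-\beta}).$$
Theorem 3 applies to each coordinate of $f'$. Hence
$$\mathbb E\langle f,f^\star\rangle^2=\sum_i\mathbb E\big[f_i^2\,1[\tau=j_i]\big]\le2d^{-13}\|f'\|_2^2+2\|f-f'\|_2^2.$$
Since $\|f'\|_2\le\|f\|_2$, inequality (5) gives (3). ∎

### A.3 Upper bound for composed predictors

**Lemma 5.** *Let $\tau$ be integer-valued, with values and $\|\tau\|_A$ bounded by $d^{O(1)}$, and let $f^\star$ have the form (1). For each $n$, with probability at least $1-e^{-d}$, every composed predictor has error at most $d^{O(1)}/n$.*

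*Proof.* We first check that $g$ from (1) is feasible. Fix $x$ and let $v=f^\star(x)$. Then $g_i(x)=1$ if $v_i=1$, and $g_i(x)\le0$ if $v_i=0$. If $v'\in\mathcal V$ differs from $v$ in $r\ge1$ coordinates, each of them contributes at least 1 to $|g(x)-v'|^2-|g(x)-v|^2$. The corresponding ratio in the margin is at least $r/(2\sqrt r)\ge1/2$.

We have $k=d^{O(1)}$, so submultiplicativity and Lemma 1 give $\|g\|<B$ for some $1\le B=d^{O(1)}$. Every base predictor $f$ thus has $\|f\|<B$. Apply Lemma 2 to each $(f_i-f_i(0))/B$ with $t=1/(10B\sqrt k)$. This gives a fixed family $\mathcal H$ with $\ln|\mathcal H|=d^{O(1)}$ such that $|f-f(0)-h|\le1/5$ everywhere for some $h\in\mathcal H$.

For $h\in\mathcal H$ and $c\in\mathbb R^k$, define
$$A_{h,c}=\{x:\mathrm{mar}(h(x)+c,f^\star(x))\le1/4\}.$$
With the $h$ above and $c=f(0)$, this set contains every error of $\Pi\circ f$ and no training input.

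For fixed $h$, the set $A_{h,c}$ is determined by the signs of $Nk$ affine functions of $c$. These have at most $(2Nk+1)^k$ sign patterns, by the usual count of faces in a hyperplane arrangement. So there are only $\exp(d^{O(1)})$ sets $A_{h,c}$. A fixed set of mass above $\varepsilon$ misses the sample with probability at most $e^{-n\varepsilon}$, and a union bound finishes the proof. ∎

### A.4 Multivariate and scalar outputs

*Proof of Theorem 1.* Taking $h=1$ in Theorem 3 shows that every level set of $\tau$ has mass at most $d^{-13}$. Let $j_1,\dots,j_k$ be all but one of the values attained by $\tau$. Then $f^\star$ is onto $\mathcal V$, and Lemma 5 gives (b).

If $\Pi(f(x))=f^\star(x)\ne0$, then $f(x)$ is at least as close to $f^\star(x)$ as to 0, so $\langle f(x),f^\star(x)\rangle\ge1/2$. By (3), the accuracy of a denoised standard predictor is at most
$$d^{-13}+4\,\mathbb E\langle f,f^\star\rangle^2=O(d^{-5}).$$
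This gives (a). ∎

*Proof of Theorem 2.* Let $k=1$ and let $S$ be a largest level set of $\tau$, so that $\mathbb P[S]\ge d^{-O(1)}$. Lemma 5 gives the claim for composed predictors. By Markov's inequality, $\mathbb E_n|f^\star|^2\le d\,\mathbb P[S]$ with probability at least $1-1/d$. When this and (3) both hold, dividing by $\mathbb P[S]$ gives
$$\mathbb E[f^2\mid S]\le O(d^{-4})+d^{O(1)}N^{-\Omega(1)}\le d^{-3}.\qquad∎$$

## B Proof of Theorem 3

For nonempty $X\subseteq\mathbb F_p^m$, let $\mathsf E(X)$ count the solutions of $x_1+x_2=x_3+x_4$ in $X$. We use two known results, both for $K\ge2$.

- **Balog–Szemerédi–Gowers** (see Tao and Vu, 2006, Section 2.5). If $\mathsf E(X)\ge|X|^3/K$, then some $X'\subseteq X$ has $|X'|\ge K^{-O(1)}|X|$ and $|X'+X'|\le K^{O(1)}|X'|$.
- **Polynomial Freiman–Ruzsa** (Gowers et al., 2024, Theorem 1.1). If $|X+X|\le K|X|$, then $X$ is covered by $(2K)^{O(p^3)}$ cosets of a subspace of size at most $|X|$.

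Together they give a constant $c=c(p)>0$ with this property:

> $(\ast)$ If $K\ge2$ and $\mathsf E(X)\ge|X|^3/K$, there is a subspace $H$ with $|H|\le|X|$, one of whose cosets contains at least $K^{-c}|X|$ points of $X$.

### B.1 Splitting a spectrum

We start with the standard counting argument for dimension expanders.

**Lemma 6.** *Let $0<\gamma<1/2$, and let $D>2/\gamma^2$ be an integer. There are invertible linear maps $M_1,\dots,M_D$ on $\mathbb F_p^m$ such that every subspace $H$ with $\gamma m\le\dim H\le(1-\gamma)m$ satisfies $|H\cap M_jH|<p^{-\gamma^2m/4}|H|$ for some $j$.*

*Proof.* Choose the maps independently and uniformly. Fix $H$, and put $h=\dim H$ and $r=\lfloor\gamma^2m/4\rfloor$. The subspace $M_jH$ is uniform among at least $p^{h(m-h)}\ge p^{\gamma^2m^2}$ choices.

An $h$-dimensional subspace meeting $H$ in dimension at least $h-r$ is specified by $r$ linear functionals on $H$ and $r$ further vectors. There are at most $p^{2rm}\le p^{\gamma^2m^2/2}$ such subspaces. So all $D$ maps fail for $H$ with probability at most $p^{-D\gamma^2m^2/2}<p^{-m^2}$. There are at most $p^{m^2}$ choices of $H$. ∎

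The *rate* of a nonempty subset $T$ of a coset of a subspace $W$ is $\log|T|/\log|W|$. The next lemma halves the dimension and lowers the rate.

**Lemma 7.** *Let $0<\gamma<1/4$. There are constants $\kappa>0$ and $D'$ such that, for all large $m$, the space $\mathbb F_p^{2m}$ has $D'$ subspaces of dimension $m$ with the following property. If $T\subseteq\mathbb F_p^{2m}$ is nonempty and has rate $\alpha\le1-2\gamma$, then some coset of one of these subspaces meets $T$ in a nonempty set of rate at most $\max\{\alpha-\kappa,2\gamma\}$.*

*Proof.* Take the maps of Lemma 6 and put $M_0=I$. The subspaces are the kernels of the $D+3$ maps from $\mathbb F_p^m\times\mathbb F_p^m$ to $\mathbb F_p^m$ given by
$$(x,y)\mapsto x,\qquad(x,y)\mapsto y,\qquad(x,y)\mapsto y+M_jx\quad(0\le j\le D).$$
Let $X,Y,Z_j$ be the images of $T$. We must find a small nonempty fiber of one of these maps on $T$. Set
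$$Q=|T|^{1/2}=p^{\alpha m},\qquad c_1=8c+4,\qquad\kappa=\frac{\gamma^2}{12c_1+12},\qquad K=p^{\kappa m}.$$
For large $m$ we have $K\ge2$.

If every nonempty fiber of the first map has more than $Q$ points, then $|X|<Q$, so every fiber of the second has fewer than $Q$. Thus some nonempty fiber has rate at most $\alpha$. This settles the case $\alpha\le2\gamma$.

Now let $\alpha>2\gamma$, and suppose that every nonempty fiber has more than $Q/K$ points. Then
$$|X|,|Y|,|Z_j|\le KQ,\qquad|X|\ge|T|/|Y|\ge Q/K.$$

*Step 1: much of $X$ lies in one coset.* By Cauchy–Schwarz, the equation $x+y=x'+y'$ has at least $|T|^2/|Z_0|\ge Q^3/K$ solutions with $x,x'\in X$ and $y,y'\in Y$. Grouping them by $x-x'$ and applying Cauchy–Schwarz again bounds their number by $(\mathsf E(X)\mathsf E(Y))^{1/2}$. Since $\mathsf E(Y)\le K^3Q^3$,
$$\mathsf E(X)\ge Q^3/K^5\ge|X|^3/K^8.$$
By $(\ast)$, some coset $x_0+H$ contains at least $Q/K^{8c+1}$ points of $X$, and
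$$Q/K^{c_1}\le|H|\le KQ.$$
As $c_1\kappa\le\gamma$, we get $\gamma m\le\dim H\le(1-\gamma)m$.

*Step 2: many $y$ have many partners in this coset.* Let $T'=\{(x,y)\in T:x\in x_0+H\}$. The assumption on fibers gives $|T'|\ge Q^2/K^{8c+2}$. Let $Y'$ consist of those $y$ that occur in at least $Q/K^{c_1}$ pairs of $T'$. The other $y$ account for at most $Q^2/K^{8c+3}\le|T'|/2$ pairs. Each $y$ occurs in at most $|X|\le KQ$ pairs, so
$$|Y'|\ge\frac{|T'|}{2KQ}\ge Q/K^{c_1}.$$

*Step 3: $H$ is nearly invariant.* Fix $j$. For $y\in Y'$, the coset $y+M_jx_0+M_jH$ contains at least $Q/K^{c_1}$ points of $Z_j$, because $M_j$ is injective. Since $|Z_j|\le KQ$, the set $Y'$ meets at most $K^{c_1+1}$ cosets of $M_jH$. This also holds for $j=0$, so $Y'$ meets at most $K^{2c_1+2}$ cosets of $H\cap M_jH$. Therefore, for every $j$,
$$|H\cap M_jH|\ge\frac{|Y'|}{K^{2c_1+2}}\ge\frac{|H|}{K^{3c_1+3}}=p^{-\gamma^2m/4}|H|.$$
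This contradicts Lemma 6. ∎

**Lemma 8.** *Let $0<\beta<1$. There is a constant $L$ such that, for all large $d$, there are subspaces $W_1,\dots,W_L\subseteq\mathbb F_p^d$ of a common dimension $m=\Omega(d)$ with the following property. Every $T\subseteq\mathbb F_p^d$ with $|T|\le N^{1-\beta}$ has a partition $T_1,\dots,T_L$ in which $T_\ell$ has at most $p^{m/5}$ points in each coset of $W_\ell$.*

*Proof.* Use Lemma 7 with $\gamma=\min\{\beta/4,1/10\}$. Put $R=\lceil1/\kappa\rceil$ and $m=\lfloor d/2^R\rfloor$. Build a tree of depth $R$ whose root is any subspace of dimension $2^Rm$. The children of a node are the subspaces that Lemma 7 provides inside it. The $L=(D')^R$ leaves are the $W_\ell$.

Suppose $T$ is nonempty. Any nonempty intersection of $T$ with a coset of the root has rate at most $(1-\beta)d/(d-2^R)\le1-2\gamma$ for large $d$. Apply Lemma 7 $R$ times, translating the current coset to the origin each time. We reach a coset of some $W_\ell$ that meets $T$ in a nonempty set of rate at most $\max\{1-R\kappa,2\gamma\}\le1/5$.

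Move these points into $T_\ell$ and repeat on the remaining set. A chosen coset is emptied, so it is never chosen again. ∎

### B.2 Controlling each part

Let $s$ be least with $P:=p^s\ge d^{a+1}$, and let $q$ be a prime in $[P,2P]$. Define $\mathrm{IP}$ with block length $s$.

**Lemma 9.** *Let $z$ be uniform on $\{0,\dots,p-1\}^m$, where $m=\Theta(d)$. Uniformly over integers $1\le\nu<q$ and $\theta\in\mathbb R^m$,*
$$\big|\mathbb E_z\,e^{2\pi i\nu\,\mathrm{IP}(z)/q}e^{i\langle\theta,z\rangle}\big|\le p^{-(1/4-o(1))m}.$$

*Proof.* The expectation factors over the $r=\lfloor m/(2s)\rfloor$ pairs of blocks and the unused digits. The unused digits contribute a factor of modulus at most 1. Each pair contributes
$$P^{-2}\sum_{0\le U,U'<P}e^{2\pi i\nu UU'/q}\phi(U)\phi'(U'),\qquad|\phi|=|\phi'|=1.$$
The $q\times q$ matrix $(e^{2\pi i\nu UU'/q})$ has operator norm $\sqrt q$, so this factor has modulus at most $\sqrt q/P\le(2/P)^{1/2}$. Finally, $(2/P)^{r/2}=p^{-(1/4-o(1))m}$ because $s=\Theta(\log d)$. ∎

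*Proof of Theorem 3.* Take the subspaces of Lemma 8. For each $\ell$, choose a basis $\zeta_1,\dots,\zeta_m$ of $W_\ell$ and put
$$z^{(\ell)}(x)=(\langle\zeta_i,x\rangle\bmod p)_{i\le m}.$$
This vector is uniform on $\{0,\dots,p-1\}^m$. Define
$$\tau_\ell(x)=\mathrm{IP}(z^{(\ell)}(x)),\qquad\tau=\sum_{\ell=1}^L(dP^2)^{\ell-1}\tau_\ell.$$
Since $0\le\tau_\ell<dP^2$, the value of $\tau$ determines every $\tau_\ell$, and $0\le\tau\le d^{O(1)}$.

Each digit of $z^{(\ell)}$ has at most $p$ nonzero Fourier coefficients, each of modulus at most $p$. A block integer therefore has $A$-norm at most $p^2P$. Thus $\|\tau_\ell\|_A\le dp^4P^2$ and $\|\tau\|_A\le d^{O(1)}$.

Given $h$, split its spectrum by Lemma 8, and let $h=\sum_\ell h_\ell$ be the resulting orthogonal decomposition. Fix $\ell$ and let $\chi_\nu=e^{2\pi i\nu\tau_\ell/q}$. This is a function of $z^{(\ell)}$, so its spectrum lies in $W_\ell$. For $1\le\nu<q$, Lemma 9 bounds each of its coefficients by $p^{-(1/4-o(1))m}$. Expanding $|h_\ell|^2$ and applying Cauchy–Schwarz within each coset $\Gamma$ of $W_\ell$ gives
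$$\big|\mathbb E\,|h_\ell|^2\chi_\nu\big|\le p^{-(1/4-o(1))m}\sum_\Gamma\Big(\sum_{\xi\in\Gamma}|\hat h_\ell(\xi)|\Big)^2\le p^{-(1/20-o(1))m}\|h_\ell\|_2^2.$$
For large $d$ this is at most $\|h_\ell\|_2^2/q$. For any integer $j$,
$$1[\tau_\ell=j]\le1[\tau_\ell\equiv j\bmod q]=\frac1q\sum_{\nu=0}^{q-1}e^{-2\pi i\nu j/q}\chi_\nu.\tag{6}$$
Hence $\mathbb E\big[|h_\ell|^2\,1[\tau_\ell=j]\big]\le(2/q)\|h_\ell\|_2^2$.

A level set $S$ of $\tau$ lies inside a level set of every $\tau_\ell$. Therefore
$$\|1_Sh\|_2\le\sum_\ell\|1_Sh_\ell\|_2\le\sqrt{2/q}\sum_\ell\|h_\ell\|_2\le\sqrt{2L/q}\,\|h\|_2.$$
Since $q\ge d^{a+1}$, we have $2L/q\le d^{-a}$ for large $d$. ∎

## C Proof of Proposition 1

Use $P$ and $q$ from Appendix B.2 with $a=13$, and let $\tau(x)=\mathrm{IP}(x)$. As computed there, its values and $A$-norm are polynomially bounded, so Lemma 5 applies. Inequalities (4) and (5) use neither Theorem 3 nor the size of $p$.

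Let $f$ be a standard predictor. By (4), some training input has $|f|\le2$, so $|f(0)|\le2+\rho\|f\|$. By (2), (4) and the proof of Lemma 1, each $f_i$ is a combination of exponentials $e^{i\langle\theta,x\rangle}$ with total coefficient mass $O(d^2\sqrt n)$. So $f_i^2$ is such a combination with mass $O(d^4n)$.

Apply Lemma 9 with $m=d$, together with (6) for $\tau$. This gives
$$\mathbb E\langle f,f^\star\rangle^2\le\|f\|_2^2/q+O(kd^4n)\,N^{-1/4+o(1)}.$$
For $n\le N^{1/5}$, this and (5) imply (3). The same calculation for the constant function shows that each level set has mass at most $2/q\le d^{-13}$. The arguments of Appendix A.4 now apply unchanged. ∎
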